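# Optimal Dynamic Regret for Non-Stationary Linear Bandits with One Oracle Call per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether randomized exploration can be both oracle-efficient and statistically optimal in $d$-dimensional linear bandits with changing action sets and a parameter of total variation $B_T$. Let $\kappa=\min\{d,\log_2K\}$, where $K\le\infty$ bounds the number of actions. The oracle-efficient algorithm of Kim and Tewari has dynamic regret $\tilde O(d^{7/8}\kappa^{3/8}B_T^{1/4}T^{3/4})$. We give two Thompson sampling algorithms that also solve one linear optimization per round. For known $B_T$, their leading regret terms are $\tilde O((d\kappa)^{1/3}B_T^{1/3}T^{2/3})$ in oblivious environments and $\tilde O(d^{2/3}\kappa^{1/3}B_T^{1/3}T^{2/3})$ in adaptive ones. The first is the minimax rate for general action sets. We prove that, for $K\ge36d^2$, the second is optimal up to logarithms among all algorithms making polynomially many oracle calls to the current action set. Both algorithms use a new linear estimator whose drift bias is at most the parameter variation times $O(\log^2T)$, for every sequence of actions.

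## 1 INTRODUCTION

In a linear bandit, the mean reward of an action is the inner product of its feature vector with an unknown parameter. Optimistic algorithms have near-optimal regret $\tilde O(d\sqrt T)$ [1], but they maximize a nonlinear index, which can be intractable on large action sets. Linear Thompson Sampling (LinTS) only maximizes a randomly perturbed linear function, and its general guarantee is $\tilde O(d^{3/2}\sqrt T)$ [2, 3]. Gopalan [10] recently removed this gap when the action set and the parameter are both fixed.

When the parameter drifts, Cheung et al. [7] proved a lower bound of $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$. Least squares with windows, discounts or restarts was first thought to match it [7, 14, 19]. Those analyses bounded the bias of least squares by the variation of the parameter, and Zhao and Zhang [20] showed that this step is invalid. The corrected bounds have order $B_T^{1/4}T^{3/4}$, with a dimension factor later reduced to $d^{3/4}$ [16].

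Wei and Luo [17] obtained order $T^{2/3}$ for a fixed action set, without knowing $B_T$. For changing sets, the best bounds we know in the literature are those of Hu et al. [12], who treat drift as misspecification. They obtain $\tilde O(d^{5/6}B_T^{1/3}T^{2/3})$ by solving a log-determinant program over the action set in each round, and a finite-arm bound by enumerating the arms.

Kim and Tewari [13] introduced randomized exploration to this problem. Their D-LinTS needs only a linear optimization oracle, but its bound has order $T^{3/4}$ and exceeds that of their D-RandLinUCB by a factor $(\log K)^{3/8}$. They asked whether one algorithm can be both oracle-efficient and optimal. We show that the answer is yes for oblivious environments and no for adaptive ones.

### 1.1 CONTRIBUTION

Section 2 recalls what Gaussian exploration needs from an estimator in the stationary problem.

Section 3 constructs an estimator that keeps these properties under drift and satisfies the bias bound that fails for least squares (Theorem 3). It leads to two algorithms, Multiscale LinTS (MS-LinTS) and Split-Sample LinTS (Split-LinTS), with the guarantees in Table 1. Split-LinTS matches the lower bound of [7] in $d$, $B_T$ and $T$, up to logarithms.

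Section 4 proves a lower bound matching MS-LinTS. In adaptive environments, oracle efficiency therefore costs a factor $\kappa^{1/3}$ in the leading term.

**Table 1: Leading terms of the dynamic regret for known $B_T$, omitting logarithms of $T$.**

| Algorithm | Regret | Action sets | Oracle only |
|---|---|---|---|
| D-RandLinUCB [13] | $d^{7/8}B_T^{1/4}T^{3/4}$ | adaptive | No |
| D-LinTS [13] | $d^{7/8}\kappa^{3/8}B_T^{1/4}T^{3/4}$ | adaptive | Yes |
| Corralled SquareCB.Lin+ [12] | $d^{5/6}B_T^{1/3}T^{2/3}$ | adaptive | No |
| Restarted SupLinUCB [12] | $d^{1/2}(\log K)^{5/6}B_T^{1/3}T^{2/3}$ | oblivious | No |
| **MS-LinTS** (Corollary 8) | $d^{2/3}\kappa^{1/3}B_T^{1/3}T^{2/3}$ | adaptive | Yes |
| **Split-LinTS** (Corollary 9) | $d^{1/3}\kappa^{1/3}B_T^{1/3}T^{2/3}$ | oblivious | Yes |
| **Lower bound** (Theorem 10) | $d^{2/3}\kappa^{1/3}B_T^{1/3}T^{2/3}$ | adaptive | Yes |

## 2 WARM-UP: STATIONARY STOCHASTIC LINEAR BANDIT

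### 2.1 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. A variable $\eta$ is 1-subGaussian if $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

There are $T\ge2$ rounds. Round $t$ has a nonempty compact action set $\mathcal X_t$ in the unit ball of $\mathbb R^d$, with $|\mathcal X_t|\le K\in[2,\infty]$. In the stationary problem, playing $X_t\in\mathcal X_t$ yields $Y_t=\langle X_t,\theta^\star\rangle+\eta_t$. Throughout,
$$\kappa=\min\{d,\log_2K\},\qquad L=\lceil\log_2T\rceil+1 .$$

**Definition 1 (Oracle).** Given $w\neq0$, the oracle of round $t$ returns the lexicographically first maximizer of $\langle x,w\rangle$ over $x\in\mathcal X_t$.

### 2.2 RANDOMIZED EXPLORATION

**What the estimator must supply.** LinTS sends $\hat\theta+a\zeta$ to the oracle. Here $\hat\theta$ is the ridge estimate, $\zeta\sim\mathcal N(0,\Lambda)$, and $\Lambda$ is the inverse regularized Gram matrix. The analysis uses two facts: the estimation error is small relative to $\Lambda$, and the squared widths $\|X_t\|_\Lambda^2$ sum to $\tilde O(d)$. Under drift we will use a different pair $(\hat\theta,\Lambda)$ with the same two properties.

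**The gain function.** The use of convexity to analyze LinTS goes back to [2]. We use it in the form given by Gopalan [10]. For a vector $\theta$ and a maximizer $x_\theta$ of $\langle\cdot,\theta\rangle$ over $\mathcal X_t$, the *gain function at $\theta$* is
$$f(v)=\max_{x\in\mathcal X_t}\langle x-x_\theta,\theta+v\rangle .$$
It is convex, nonnegative and 2-Lipschitz, and $f(0)=0$. The next lemma is a variant of the Gaussian comparison in [10]. Appendix A gives its proof.

**Lemma 2 (Gaussian comparison).** Let $f$ be a gain function, $\Lambda\succ0$, and $\zeta\sim\mathcal N(0,\Lambda)$.

(a) If $\|v\|_{\Lambda^{-1}}\le c$, then $f(v)\le\mathbb Ef(4c\zeta)$.

(b) If $\eta$ has independent 1-subGaussian coordinates and $AA^\top\preceq c^2\Lambda$, then $\mathbb Ef(A\eta)\le\mathbb Ef(4c\zeta)$.

## 3 NON-STATIONARY STOCHASTIC LINEAR BANDIT

### 3.1 PRELIMINARIES

Now $Y_t=\langle X_t,\theta_t^\star\rangle+\eta_t$. Almost surely, $\|\theta_t^\star\|\le1$ and $\sum_{t<T}\|\theta_t^\star-\theta_{t+1}^\star\|\le B_T$. We may assume $B_T\le2T$. With $x_t^\star$ an optimal action in round $t$, the dynamic regret is
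$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\langle x_t^\star-X_t,\theta_t^\star\rangle .$$
We consider two kinds of environment.

* **Adaptive.** The pair $(\mathcal X_t,\theta_t^\star)$ may depend on all earlier actions and rewards, but not on the learner's round-$t$ randomness. The noise $\eta_t$ is 1-subGaussian given everything that precedes it.
* **Oblivious.** The sequence $(\mathcal X_t,\theta_t^\star)_{t\le T}$ is arbitrary but fixed in advance. The noise is $\eta_t=\phi_t(X_t,\omega_t)$ for independent seeds $\omega_t$, and $\phi_t(x,\omega_t)$ is 1-subGaussian for each $x$. This includes independent additive noise and Bernoulli rewards.

### 3.2 MULTISCALE ESTIMATOR

Let $(x_s,y_s)_{s\le n}$ be data with $n\le T$ and $\|x_s\|\le1$. For $k=1,\dots,L$ put $\alpha_k=2^{k-L}$, so that $\alpha_1\le1/T$ and $\alpha_L=1$. Starting from $G_{k,0}=I$ and $W_{k,0}=LI$, define
$$z_{k,s}=G_{k,s-1}^\top x_s,\qquad G_{k,s}=(I-\alpha_kx_sx_s^\top)G_{k,s-1},\qquad W_{k,s}=W_{k,s-1}+z_{k,s}z_{k,s}^\top .$$
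Then $\|G_{k,s}\|\le1$ and $\|z_{k,s}\|\le1$. Telescoping gives
$$F_{k,s}:=I-G_{k,s}=\alpha_k\sum_{i\le s}x_iz_{k,i}^\top. \tag{1}$$

For a single step size, the vectors $z_{k,s}$ are essentially the decorrelating weights of Deshpande et al. [9]. Estimating equations with predictable weights appear in [18]. Both works concern inference for a fixed parameter. To handle drift, we combine all the step sizes.

We drop the index $s$ when $s=n$. Define
$$\Lambda=\alpha_1I+\sum_{k=1}^LG_kW_k^{-1}G_k^\top,\qquad N_k=\sum_{j\le k}\big(\alpha_jLI+F_j^\top\big).$$
The spectrum of $\Lambda$ lies in $[\alpha_1,2)$. Let $\Pi_k$ be the spectral projector of $\Lambda$ for the interval $[\alpha_k,2\alpha_k)$, so that $\sum_k\Pi_k=I$. The **multiscale estimator** is
$$\hat\theta=\sum_{k=1}^L\Pi_kN_k^{-1}\sum_{j\le k}\alpha_j\sum_{s\le n}z_{j,s}y_s. \tag{2}$$
Lemma 4 shows that $N_k$ is invertible.

Each scale $k$ solves its own estimating equation, and its solution is used only in directions whose uncertainty is about $\alpha_k$. The pair $(\hat\theta,\Lambda)$ can be maintained with $O(Ld^2)$ memory and $O(Ld^3)$ operations per observation. We write $\Lambda_{(s)}$ for the matrix $\Lambda$ built from the first $s$ observations.

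**Theorem 3 (Estimation under drift).** Suppose $y_s=\langle x_s,\vartheta_s\rangle+\eta_s$, where $\vartheta_1,\dots,\vartheta_{n+1}$ lie in the unit ball. Let $J=\sum_{s\le n}\|\vartheta_s-\vartheta_{s+1}\|$ and $\eta=(\eta_s)_{s\le n}$. Then
$$\hat\theta-\vartheta_{n+1}=b+r+A\eta,$$
where the vectors $b,r$ and the matrix $A$ are functions of $(x_s)$ and $(\vartheta_s)$ only, and the following hold.

(a) $\|b\|\le8L^2J$.

(b) $\|r\|_{\Lambda^{-1}}\le5L$ and $AA^\top\preceq25L\,\Lambda$.

(c) $\sum_{s\le n}\|x_s\|^2_{\Lambda_{(s-1)}}\le3dL^2$.

(d) If, in some filtration, $(x_s)$ is predictable and $(\eta_s)$ is adapted and conditionally 1-subGaussian, then $\|r+A\eta\|_{\Lambda^{-1}}\le15L\sqrt d$ with probability at least $1-1/T$.

The proof uses the norms
$$|v|_k^2=\sum_{j\le k}\big(\alpha_j\|v\|_{W_j}^2+\|F_jv\|^2\big)$$
and two deterministic lemmas.

**Lemma 4 (Stability).** The matrix $N_k$ is invertible. If $\langle v,g\rangle\le c|v|_k$ for all $v$, then $\|\Pi_kN_k^{-1}g\|\le2\sqrt3\,c$.

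*Proof.* For every $v$,
$$\|G_{j,s-1}v\|^2-\|G_{j,s}v\|^2=\alpha_j(2-\alpha_j\|x_s\|^2)\langle z_{j,s},v\rangle^2\ge\alpha_j\langle z_{j,s},v\rangle^2 .$$
Summing over $s$ and using $G_j=I-F_j$, we get
$$2\langle v,F_jv\rangle=\|F_jv\|^2+\|v\|^2-\|G_jv\|^2\ge\|F_jv\|^2+\alpha_j\sum_s\langle z_{j,s},v\rangle^2 .$$
Hence $v^\top N_kv\ge|v|_k^2/2$, and $N_k$ is invertible. For $v=N_k^{-1}g$ this gives $|v|_k\le2c$.

Next, $\|\Pi_kG_kW_k^{-1/2}\|^2\le\|\Pi_k\Lambda\Pi_k\|\le2\alpha_k$. Since $v=F_kv+G_kv$,
$$\|\Pi_kv\|\le\|F_kv\|+\sqrt{2\alpha_k}\,\|v\|_{W_k}\le\sqrt3\,|v|_k.\qquad\square$$

A change of the parameter at time $s$ enters the error through $F_{j,s}$. We therefore need to control $F_{j,s}v$ at every intermediate time by the final norm $|v|_k$. This is why $N_k$ includes all the smaller step sizes.

**Lemma 5 (Maximal inequality).** For all $j\le k$, $s\le n$ and $v$, we have $\|F_{j,s}v\|\le2\sqrt L\,|v|_k$.

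*Proof.* By (1), Cauchy–Schwarz and $\alpha_1n\le1$,
$$\|F_{1,s}v\|\le\alpha_1\sqrt n\,\|v\|_{W_1}\le\sqrt{\alpha_1}\,\|v\|_{W_1}.$$
We now compare scales $i$ and $i+1$, where $i<L$. Let $u_s=(G_{i+1,s}-G_{i,s})v$, so $u_0=0$. Put $q=\langle z_{i,s},v\rangle$ and $h=2\langle z_{i+1,s},v\rangle-q$. Then
$$u_s=u_{s-1}-\alpha_ihx_s,\qquad 2\langle x_s,u_{s-1}\rangle=h-q .$$
Because $\alpha_i\le1/2$,
$$\|u_s\|^2-\|u_{s-1}\|^2\le-\alpha_ih(h-q)+\alpha_i^2h^2\le\alpha_i(hq-h^2/2)\le\alpha_iq^2/2 .$$
Summing over time gives $\|(F_{i+1,s}-F_{i,s})v\|=\|u_s\|\le\sqrt{\alpha_i}\|v\|_{W_i}$. Telescoping over scales,
$$\|F_{j,s}v\|\le2\sum_{i\le j}\sqrt{\alpha_i}\,\|v\|_{W_i}\le2\sqrt L\,|v|_k.\qquad\square$$

*Proof of Theorem 3.* For vectors $\xi=(\xi_1,\dots,\xi_L)$, let $\mathcal T\xi=\sum_k\Pi_kN_k^{-1}\sum_{j\le k}\alpha_j\xi_j$. By (1), $N_k=\sum_{j\le k}\alpha_j(LI+\sum_sz_{j,s}x_s^\top)$. The decomposition therefore holds with $b=\mathcal T\xi^b$, $r=\mathcal T\xi^r$ and $A\eta=\mathcal T\xi^\eta$, where
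$$\xi_j^b=\sum_sz_{j,s}x_s^\top(\vartheta_s-\vartheta_{n+1}),\qquad\xi_j^r=-L\vartheta_{n+1},\qquad\xi_j^\eta=\sum_sz_{j,s}\eta_s .$$

(a) Summation by parts and (1) give $\alpha_j\xi_j^b=\sum_sF_{j,s}^\top(\vartheta_s-\vartheta_{s+1})$. By Lemma 5,
$$\Big\langle v,\sum_{j\le k}\alpha_j\xi_j^b\Big\rangle\le2L^{3/2}J\,|v|_k .$$
Lemma 4 gives $\|\Pi_kb\|\le8L^{3/2}J$. These $L$ components are orthogonal, so $\|b\|\le8L^2J$.

(b) Take any $\xi$ and let $\beta=\max_j\|\xi_j\|_{W_j^{-1}}$. Since $\sum_{j\le k}\alpha_j\le2\alpha_k$,
$$\Big\langle v,\sum_{j\le k}\alpha_j\xi_j\Big\rangle\le\beta\sum_{j\le k}\alpha_j\|v\|_{W_j}\le\beta\sqrt{2\alpha_k}\,|v|_k .$$
Lemma 4 gives $\|\Pi_k\mathcal T\xi\|\le5\beta\sqrt{\alpha_k}$. As $\Lambda\succeq\alpha_kI$ on the range of $\Pi_k$,
$$\|\mathcal T\xi\|_{\Lambda^{-1}}\le5\sqrt L\,\max_j\|\xi_j\|_{W_j^{-1}}. \tag{3}$$
We have $\|\xi_j^r\|_{W_j^{-1}}\le\sqrt L$, which bounds $r$. We also have $\|\xi_j^\eta\|_{W_j^{-1}}\le\|\eta\|$ for every $\eta\in\mathbb R^n$, because $\sum_sz_{j,s}z_{j,s}^\top\preceq W_j$. Hence $\|\Lambda^{-1/2}A\|\le5\sqrt L$.

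(c) By definition,
$$\|x_s\|^2_{\Lambda_{(s-1)}}=\alpha_1\|x_s\|^2+\sum_k\|z_{k,s}\|^2_{W_{k,s-1}^{-1}} .$$
By Lemma 11(a) in Appendix A, the sum over $s$ is at most $1+2dL\log(1+T)\le3dL^2$.

(d) The vectors $z_{j,s}$ are predictable. By Lemma 11(b) and a union bound over $j$, with probability at least $1-1/T$,
$$\max_j\|\xi_j^\eta\|^2_{W_j^{-1}}\le2\log(LT)+d\log(1+T)\le4dL .$$
Then (3) gives $\|A\eta\|_{\Lambda^{-1}}\le10L\sqrt d$. Adding the bound on $r$ finishes the proof. $\square$

### 3.3 RANDOMIZED EXPLORATION

Both algorithms run in epochs of $H\le T$ rounds and discard all data when an epoch ends. Each round uses one oracle call and a fresh vector $Z_t\sim\mathcal N(0,I)$.

#### 3.3.1 Multiscale Linear Thompson Sampling

**Algorithm 1 (MS-LinTS).** Set $a=60L\sqrt d$. In round $t$:

1. Compute the multiscale pair $(\hat\theta_t,\Lambda_t)$ from the earlier rounds of the epoch.
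2. Set $\zeta_t=\Lambda_t^{1/2}Z_t$.
3. Play the oracle's answer $X_t$ to $\hat\theta_t+a\zeta_t$, and record $(X_t,Y_t)$.

#### 3.3.2 Split-Sample Linear Thompson Sampling

In an oblivious environment, the factor $\sqrt d$ in $a$ can be removed by keeping each estimator's actions independent of its own noise. Auer [4] and Chu et al. [8] obtain such independence by partitioning the rounds. Gopalan [10] uses consecutive stages of doubling length, each centered at the estimate from the previous stage. Since our action sets change, we run such stages simultaneously and assign each round to one of them at random.

**Algorithm 2 (Split-LinTS).** Set $a=320L$ and $p_m=2^{m-1}/(2^L-1)$ for $m=1,\dots,L$. The epoch's data are kept in $L$ groups. Let $(\hat\theta_t^m,\Lambda_t^m)$ be the multiscale pair of group $m$ before round $t$, and let $\hat\theta_t^0=0$. In round $t$:

1. Independently draw a label $m_t$ with distribution $(p_m)$.
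2. Set $\Lambda_t=\Lambda_t^{m_t}$ and $\zeta_t=\Lambda_t^{1/2}Z_t$.
3. Play the oracle's answer $X_t$ to $\hat\theta_t^{m_t-1}+a\zeta_t$, and add $(X_t,Y_t)$ to group $m_t$.

### 3.4 ANALYSIS

Let $J_t$ be the variation of $\theta^\star$ from the first round of the current epoch through round $t$. Then $\sum_tJ_t\le HB_T$. The variation along any subsequence of those rounds is also at most $J_t$. Thus Theorem 3 applies to every estimator in use, with $\vartheta_{n+1}=\theta_t^\star$ and $J\le J_t$.

#### 3.4.1 Instantaneous Regret

**Theorem 6.** For MS-LinTS in an adaptive environment, and for Split-LinTS in an oblivious environment,
$$\mathbb E\Delta_t\le\frac8T+128L^2\,\mathbb EJ_t+3a\,\mathbb E\langle X_t,\zeta_t\rangle .$$

*Proof.* Fix $t$ and drop it from the notation. Suppose $X$ maximizes $\langle\cdot,\mu+a\zeta\rangle$ and $x_\mu$ maximizes $\langle\cdot,\mu\rangle$. Then $\langle X-x_\mu,\zeta\rangle\ge0$. So in either algorithm, $\langle X,\zeta\rangle$ has nonnegative expectation over $Z$.

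**MS-LinTS.** Condition on the past and on $(\mathcal X,\theta^\star)$, so that only $Z$ is random. Write $\hat\theta-\theta^\star=b+w$ with $w=r+A\eta$, and suppose the event in Theorem 3(d) holds. Let $f$ be the gain function at $\hat\theta$, with maximizer $\hat x$. Then
$$\begin{aligned}\Delta&\le2\|b\|+\langle x^\star-X,\hat\theta-w\rangle\\&=2\|b\|+\langle x^\star-\hat x,\hat\theta-w\rangle+\langle X-\hat x,\hat\theta+w\rangle-2\langle X-\hat x,\hat\theta\rangle\\&\le2\|b\|+f(-w)+f(w)-2\langle X-\hat x,\hat\theta\rangle .\end{aligned}$$
By Lemma 2(a),
$$f(\pm w)\le\mathbb E_Zf(a\zeta)=\mathbb E_Z\langle X-\hat x,\hat\theta\rangle+a\,\mathbb E_Z\langle X,\zeta\rangle .$$
Hence $\mathbb E_Z\Delta\le16L^2J+2a\,\mathbb E_Z\langle X,\zeta\rangle$. The excluded event has probability at most $1/T$, and $\Delta\le2$. This proves the claim.

**Split-LinTS.** Let $f$ now be the gain function at $\theta^\star$, with maximizer $x^\star$. It is deterministic. Put $\delta^m=\hat\theta^m-\theta^\star$ and $\zeta^m=(\Lambda^m)^{1/2}Z$. Let $X^m$ be the action that would be played under label $m$, and define
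$$U_m=\max_\pm\mathbb Ef(\pm2\delta^m),\qquad\psi_m=\mathbb E\langle X^m,\zeta^m\rangle\ge0 .$$
Then $U_0\le4$, and $\bar\psi:=\sum_mp_m\psi_m=\mathbb E\langle X,\zeta\rangle$.

*Step 1: comparing the error with the perturbation.* Fix $m\ge1$. Condition on all labels, all vectors $Z_s$, and the seeds of the rounds with label less than $m$. An action with label $j$ depends only on its Gaussian vector, the earlier data of group $j-1$, and the earlier actions of group $j$. By induction on time, the conditioning fixes all actions with label at most $m$. So $b,r,A$ and $\Lambda^m$ for group $m$ are fixed, while that group's noise variables remain independent and 1-subGaussian.

Lipschitz continuity and convexity give
$$f(\pm2\delta^m)\le4\|b\|+\tfrac12f(\pm4r)+\tfrac12f(\pm4A\eta).$$
Apply Theorem 3(a, b) and both parts of Lemma 2 with $c=20L=a/16$. The conditional expectation of the right side is at most $32L^2J+\mathbb E_{Z'}f(a(\Lambda^m)^{1/2}Z'/4)$, for a fresh standard Gaussian $Z'$. Since $Z$ is also independent of $\Lambda^m$, averaging yields
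$$U_m\le32L^2J+\mathbb Ef(a\zeta^m/4). \tag{4}$$

*Step 2: contraction between groups.* This step and the next adapt the reflection argument of [10]. Write $\delta=\delta^{m-1}$. By the choice of $X^m$,
$$f(\delta+a\zeta^m)=\langle X^m-x^\star,\theta^\star+\delta+a\zeta^m\rangle\le f(\delta)+a\langle X^m-x^\star,\zeta^m\rangle .$$
Convexity and $f(0)=0$ give
$$f(a\zeta^m/4)\le\tfrac14f(\delta+a\zeta^m)+\tfrac14f(-\delta),\qquad f(\pm\delta)\le\tfrac12f(\pm2\delta).$$
Together with (4), these imply
$$U_m\le32L^2J+\tfrac a4\psi_m+\tfrac14U_{m-1}. \tag{5}$$

*Step 3: regret.* We have the identity
$$\langle x^\star-X^m,\theta^\star\rangle=\langle X^m-x^\star,\theta^\star+2\delta\rangle+2a\langle X^m-x^\star,\zeta^m\rangle-2f(\delta+a\zeta^m).$$
Its expectation is at most $U_{m-1}+2a\psi_m$. Hence $\mathbb E\Delta\le\bar U+2a\bar\psi$, where $\bar U=\sum_{m=1}^Lp_mU_{m-1}$.

Since $p_{m+1}=2p_m$, inequality (5) gives
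$$\bar U\le4p_1+2\sum_{m=1}^{L-1}p_mU_m\le4p_1+64L^2J+\tfrac a2\bar\psi+\tfrac12\bar U .$$
Thus $\bar U\le8p_1+128L^2J+a\bar\psi$. Finally, $p_1\le1/T$. $\square$

#### 3.4.2 Dynamic Regret

**Theorem 7 (Dynamic regret).** Let $M=1$ for MS-LinTS and $M=L$ for Split-LinTS. In the settings of Theorem 6, for every epoch length $H\le T$,
$$\mathbb ER(T)\le8+128L^2HB_T+17aL\sqrt{Md\kappa}\,\frac T{\sqrt H}.$$

*Proof.* Let $\Gamma_t$ be the supremum of $|\langle x,\zeta_t\rangle|/\|x\|_{\Lambda_t}$ over nonzero $x\in\mathcal X_t$, or zero if there is none. Always $\Gamma_t\le\|Z_t\|$.

For finite $K$, $\Gamma_t$ is conditionally the largest absolute value of at most $K$ standard normals. A standard normal $g$ has $\mathbb Ee^{g^2/4}=\sqrt2$, so Jensen's inequality gives $\mathbb E\Gamma_t^2\le4\log(\sqrt2K)$. The two bounds together give $\mathbb E\Gamma_t^2\le5\kappa$.

There are at most $2T/H$ epochs, each with $M$ estimators. By Theorem 3(c), $\sum_t\|X_t\|_{\Lambda_t}^2\le6MdL^2T/H$. Cauchy–Schwarz now gives
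$$\mathbb E\sum_t\langle X_t,\zeta_t\rangle\le\mathbb E\sum_t\Gamma_t\|X_t\|_{\Lambda_t}\le\sqrt{5\kappa T}\,\sqrt{6MdL^2T/H}.$$
Sum Theorem 6 over $t$ and use $3\sqrt{30}<17$. $\square$

For $D\ge1$, let $H(D)=\min\{T,\lceil D^{1/3}(T/B_T)^{2/3}\rceil\}$, read as $T$ when $B_T=0$. Since $B_T\le2T$, the choice $H=H(D)$ satisfies
$$HB_T+T\sqrt{D/H}=O\big(\sqrt{DT}+(DB_T)^{1/3}T^{2/3}\big).$$
Substituting into Theorem 7 gives the two main bounds.

**Corollary 8 (Dynamic regret of MS-LinTS).** With $H=H(d^2\kappa)$, in every adaptive environment,
$$\mathbb ER(T)=O\Big(L^2\big(d\sqrt{\kappa T}+d^{2/3}\kappa^{1/3}B_T^{1/3}T^{2/3}\big)\Big).$$

**Corollary 9 (Dynamic regret of Split-LinTS).** With $H=H(d\kappa)$, in every oblivious environment,
$$\mathbb ER(T)=O\Big(L^{5/2}\big(\sqrt{d\kappa T}+(d\kappa)^{1/3}B_T^{1/3}T^{2/3}\big)\Big).$$
If $B_T$ is unknown, choosing $H$ as in Appendix B adds $\tilde O((d\kappa)^{1/4}T^{3/4})$.

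Since $\kappa\le d$, Corollary 9 gives $\tilde O(d\sqrt T+d^{2/3}B_T^{1/3}T^{2/3})$ for arbitrary compact action sets. For $d/\sqrt T\le B_T\le T/d^2$, every algorithm has regret $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ in some oblivious environment [7]. In this range Split-LinTS is therefore minimax optimal up to logarithms.

## 4 THE COST OF ORACLE EFFICIENCY

A *$Q$-query learner* has access to the action sets only through at most $Q$ calls, made during round $t$, to the oracle of round $t$. Its computation is unrestricted, and it must play a feasible action almost surely. D-LinTS and both of our algorithms have $Q=1$.

**Theorem 10 (Lower bound).** Let $K\ge36d^2$ and $Q\ge1$. For every $Q$-query learner and every budget $B_T\ge0$, there is an adaptive environment, with a deterministic parameter path and standard Gaussian noise, in which
$$\mathbb ER(T)\ge\frac{c}{\log(2QT)}\min\Big\{T,\ d\sqrt{\kappa T}+d^{2/3}\kappa^{1/3}B_T^{1/3}T^{2/3}\Big\}.$$
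Here $c>0$ is a universal constant.

The construction hides one long action among many short ones. The same geometric obstacle limits oracle algorithms for approximating the diameter of a convex body [5]. We point the hidden action along the part of the parameter that the learner has not yet learned. Hamidi and Bayati [11] give earlier lower bounds specific to LinTS.

*Proof.* **Visible actions.** Let $\ell=\min\{d,\lfloor\log_5\sqrt K\rfloor\}$. Then $\ell\ge1$ and $\ell\ge\kappa/10$. Split the coordinates into $\lceil d/\ell\rceil$ sets of size at most $\ell$. On the unit sphere of each corresponding subspace, take a $1/2$-net of at most $5^\ell$ points. Let $\mathcal V$ be the union of these nets, scaled by $\ell^{-1/2}$. Then $|\mathcal V|+1\le d5^\ell+1\le K$.

Any $w$ has norm at least $\sqrt{\ell/(2d)}\|w\|$ on one of the subspaces. Two unit vectors at distance at most $1/2$ have inner product at least $7/8$. Therefore
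$$\max_{x\in\mathcal V}\langle x,w\rangle\ge\frac{\|w\|}{2\sqrt d}. \tag{6}$$

**Parameters.** Put $\iota=2\log(432QT)\ge12$, and
$$\tau=\min\Big\{\frac12,\max\Big\{\frac d{16}\sqrt{\frac\ell T},\Big(\frac{d^2\ell B_T}{1024T}\Big)^{1/3}\Big\}\Big\},\qquad H=\Big\lceil\frac{d^2\ell}{256\tau^2}\Big\rceil,\qquad\sigma=\frac\tau{\sqrt{d\iota}} .$$
Let $\theta_t$ be constant on blocks of $H$ rounds, with independent $\mathcal N(0,\sigma^2I)$ values.

If all these values have norm at most $2\tau$, the path is admissible. Indeed, either $H\ge T$ and the path is constant, or its variation is at most $4\tau T/H\le1024\tau^3T/(d^2\ell)\le B_T$.

**A reference run.** Run the learner with action set $\mathcal V$ in every round, parameters $\theta_t$, and standard Gaussian noise. The law of its observations is absolutely continuous with respect to their law under the zero parameter. Hence $X_t\in\mathcal V$ almost surely.

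Condition on the earlier observations and the learner's randomness. This fixes $X_t$ and all queries of round $t$. The conditional law of $\theta_t$ is $\mathcal N(\mu_t,P_t)$, where
$$P_t=\Big(\sigma^{-2}I+\sum_sX_sX_s^\top\Big)^{-1},\qquad\mu_t=P_t\sum_sX_sY_s,$$
and the sums run over the earlier rounds of the block. Define the hidden action
$$u_t=\frac{\theta_t-\mu_t}{4\tau}.$$
Since $\sigma^2I-P_t\preceq\sigma^4\sum_sX_sX_s^\top$,
$$\mathbb E\|\mu_t\|^2=\mathbb E\operatorname{tr}(\sigma^2I-P_t)\le\frac{\sigma^4(H-1)}\ell\le\Big(\frac\tau{16\iota}\Big)^2 .$$
The gap $\rho_t=\langle u_t-X_t,\theta_t\rangle$ therefore satisfies
$$\mathbb E\rho_t=\frac{\tau^2/\iota-\mathbb E\|\mu_t\|^2}{4\tau}-\mathbb E\langle X_t,\mu_t\rangle\ge\frac\tau{6\iota}. \tag{7}$$
Both $\|\theta_t\|$ and $\|\theta_t-\mu_t\|$ have fourth moment at most $3\tau^4/\iota^2$. Hence
$$(\mathbb E\rho_t^2)^{1/2}\le\frac{\sqrt3\,\tau}{4\iota}+\frac\tau{\sqrt\iota}\le\tau. \tag{8}$$

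Let $\mathcal E$ be the event that, for every round $t$ and every query $w$ of that round,
$$\|\theta_t\|\le2\tau,\qquad\|\theta_t-\mu_t\|\le2\tau,\qquad\langle w,\theta_t-\mu_t\rangle\le\sigma\sqrt{2\iota}\,\|w\| .$$
We have $P_t\preceq\sigma^2I$ and $\sigma(\sqrt d+\sqrt{2\iota})\le2\tau$. By Gaussian concentration, each inequality fails with probability at most $e^{-\iota}$. Thus
$$\mathbb P(\mathcal E^c)\le3QTe^{-\iota}\le(12\iota)^{-2}. \tag{9}$$

**The actual environment.** Use $\theta_t^\star=\theta_t$ if all block values have norm at most $2\tau$, and the zero path otherwise. Compute $u_t$ by the same formulas from the actual history. Offer $\mathcal X_t=\mathcal V\cup\{u_t\}$ if $\|u_t\|\le1$, and $\mathcal X_t=\mathcal V$ otherwise.

Couple the two runs through the parameters, the noise and the learner's randomness. On $\mathcal E$, every query of the reference run satisfies
$$\langle w,u_t\rangle\le\frac{\sqrt2\,\|w\|}{4\sqrt d}<\frac{\|w\|}{2\sqrt d}.$$
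By (6), adding $u_t$ changes no oracle answer. By induction, the two runs coincide on $\mathcal E$, and there $\Delta_t\ge\rho_t$. Elsewhere $\Delta_t\ge0$. By (7)–(9) and Cauchy–Schwarz,
$$\mathbb E\Delta_t\ge\mathbb E[\rho_t\mathbf 1_{\mathcal E}]\ge\frac\tau{6\iota}-\frac\tau{12\iota}=\frac\tau{12\iota}.$$
Sum over $t$, and fix block values for which the conditional expected regret is at least $T\tau/(12\iota)$. The definition of $\tau$ and the bound $\ell\ge\kappa/10$ give the theorem. $\square$

**The trade-off.** For polynomial $Q$, Theorem 10 matches Corollary 8 up to logarithms. One call per round is thus as good as polynomially many.

The dependence on $\kappa$ comes from oracle access. A learner who sees $\mathcal X_t$ can maximize $\langle x,\hat\theta_t\rangle+15L\sqrt d\,\|x\|_{\Lambda_t}$. On the event of Theorem 3(d), this gives $\Delta_t\le16L^2J_t+30L\sqrt d\,\|X_t\|_{\Lambda_t}$. Summing with Theorem 3(c) yields the bound of Corollary 8 with $\kappa$ replaced by $1$.

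The lower bound uses two features of the model: the environment observes past rewards, and the learner cannot query earlier action sets. It makes no claim if either is changed.

## 5 CONCLUSION

With the multiscale estimator, Thompson sampling attains the $B_T^{1/3}T^{2/3}$ rate using one oracle call per round. Up to logarithms, oracle efficiency costs nothing in oblivious environments and a factor $\kappa^{1/3}$ in adaptive ones.

Our optimal rates use a known bound on the variation. Without one, our guarantee covers only oblivious environments and has an additional $T^{3/4}$ term. We have not optimized the constants or evaluated the algorithms empirically.

## A AUXILIARY RESULTS

### A.1 LEMMA

**Lemma 11 ([1], Theorem 1 and Lemma 11).** Let $\|z_s\|\le1$, $\lambda\ge1$, and $W_s=\lambda I+\sum_{i\le s}z_iz_i^\top$.

(a) $\sum_{s\le n}\|z_s\|^2_{W_{s-1}^{-1}}\le2d\log(1+n)$.

(b) If $(z_s)$ is predictable and $(\eta_s)$ is adapted and conditionally 1-subGaussian, then with probability at least $1-\delta$,
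$$\Big\|\sum_{s\le n}z_s\eta_s\Big\|^2_{W_n^{-1}}\le2\log(1/\delta)+d\log(1+n).$$

### A.2 PROOF OF LEMMA 2

By Jensen's inequality, the mean of $f$ under a centered Gaussian is nondecreasing in the covariance. Let $g$ be a standard normal variable, with density $\varphi$.

(a) The hypothesis gives $vv^\top\preceq c^2\Lambda$. Using $f\ge0$, $f(0)=0$ and convexity,
$$\mathbb Ef(4c\zeta)\ge\mathbb Ef(4gv)\ge\mathbb Ef(4g_+v)\ge f\big(4v/\sqrt{2\pi}\big)\ge f(v).$$

(b) We use the following criterion [15, Section 3.A]. If integrable variables $\xi,\xi'$ have equal means and $\mathbb E(\xi-u)_+\le\mathbb E(\xi'-u)_+$ for all real $u$, then $\mathbb Eh(\xi)\le\mathbb Eh(\xi')$ for every convex Lipschitz $h$.

Let $u\ge0$. The inequality $y_+\le e^{\lambda y-1}/\lambda$ with $\lambda=1+u$ gives
$$\mathbb E(\pm\eta_s-u)_+\le e^{-1/2}e^{-u^2/2}.$$
On the other hand, $(y+u/4)^2/2\le y^2+u^2/16$, so
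$$\mathbb E(4g-u)_+=4\int_0^\infty y\,\varphi(y+u/4)\,dy\ge\sqrt{2/\pi}\;e^{-u^2/16}.$$
This verifies the criterion for $\xi=\eta_s$ and $\xi'=4g$ when $u\ge0$. For $u<0$, use $\mathbb E(\xi-u)_+=|u|+\mathbb E(-\xi-|u|)_+$, which holds for any centered $\xi$.

By independence, we may replace the coordinates of $\eta$ one at a time by independent copies of $4g$ without decreasing $\mathbb Ef(A\eta)$. The resulting Gaussian vector has covariance $16AA^\top\preceq16c^2\Lambda$. $\square$

## B ADAPTING TO UNKNOWN NON-STATIONARITY

We prove the last statement of Corollary 9 with the Bandit-over-Bandit method of [7]. Assume $d\kappa\le T$, since otherwise the claim is trivial. Let $H_0$ be the largest power of two not exceeding $\sqrt{d\kappa T}$. Divide time into $n=\lceil T/H_0\rceil$ blocks of $H_0$ rounds, the last possibly shorter.

Before each block, EXP3 chooses $H$ among the $N\le L$ powers of two in $[1,H_0]$. Split-LinTS runs afresh on the block with this epoch length. EXP3 then receives the block's total reward, clipped to $[-2H_0,2H_0]$.

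The sum of the mean rewards in a block lies in $[-H_0,H_0]$, and the noise sum $\xi$ satisfies $\mathbb E\xi^2\le H_0$. Clipping therefore changes the expected block reward by at most
$$\mathbb E(|\xi|-H_0)_+\le\frac{\mathbb E\xi^2}{4H_0}\le\frac14 .$$

Given all seeds, labels and Gaussian vectors, the clipped reward of each choice in each block is fixed in advance. For a fixed reward table with range $4H_0$, EXP3 has expected regret at most $4H_0\sqrt{2nN\log N}$ [6, Theorem 3.1]. Thus our expected regret exceeds that of any fixed choice $H$ by at most
$$4H_0\sqrt{2nN\log N}+n/2=\tilde O\big((d\kappa)^{1/4}T^{3/4}\big).$$

Because $H$ divides $H_0$, a fixed choice $H$ is exactly Split-LinTS with epoch length $H$. Take the largest power of two not exceeding $\min\{H_0,H(d\kappa)\}$. Theorem 7 bounds its regret by
$$\tilde O\Big(\sqrt{d\kappa T}+(d\kappa B_T)^{1/3}T^{2/3}+T\sqrt{d\kappa/H_0}\Big).$$
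The last term is $O((d\kappa)^{1/4}T^{3/4})$, which completes the proof. $\square$
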